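\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the Edgeworth approximation\\
for typical weighted sums of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weighted sums of $n$ independent, identically distributed random
vectors in $\R^k$ with zero mean, unit covariance matrix, vanishing third
moments and finite fifth absolute moment $\beta_5$. By a theorem of Ayvazyan,
the normal law with its fourth-order Edgeworth correction approximates such a
sum uniformly over convex sets with error at most $C(k)\beta_5/n^{3/2}$, on
average over weights from the unit sphere. We give a short self-contained proof
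by Lindeberg's replacement method. It needs no truncation and no derivatives of
characteristic functions.
\end{abstract}

\section{Introduction and Main Result}

Consider independent copies $X_1,\dots,X_n$ of a random vector $X$ in $\R^k$
such that $\E X=0$ and $\mathrm{Cov}(X)=I$, and put $\beta_s=\E\|X\|^s$. We write
$Z$ for a standard normal vector in $\R^k$, $\Phi$ for its law, $\phi$ for its
density, and $\mathfrak B$ for the family of convex Borel subsets of $\R^k$.
For a point $\theta$ of the unit sphere $S^{n-1}$ let
$$
F_\theta(B)=\mathbb P(\theta_1X_1+\dots+\theta_nX_n\in B).
$$
The average with respect to the uniform probability measure on $S^{n-1}$ is
denoted by $\E_\theta$.

For equal weights, Sazonov \cite{Saz} bounded
$\sup_{B\in\mathfrak B}|F_\theta(B)-\Phi(B)|$ by $C(k)\beta_3/\sqrt n$, and
lattice distributions show that this order is exact. Klartag and Sodin
\cite{KS} discovered that most weights do much better. For $k=1$ and $\theta$
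outside a set of measure $\rho$, the distance is at most $C(\rho)\beta_4/n$.
Ayvazyan and Ulyanov \cite{AU} carried this over to $\R^k$.

To go beyond the order $1/n$, one has to correct the normal law. For a
multi-index $\nu$ with $|\nu|=4$, let $\kappa_\nu=\E X^\nu-\E Z^\nu$ be the
corresponding cumulant of $X$, and define
\begin{equation}\label{g}
L=\sum_{|\nu|=4}\frac{\kappa_\nu}{\nu!}D^\nu,\qquad
g=\phi+\frac3n L\phi,\qquad G(B)=\int_B g(x)\,dx .
\end{equation}
In terms of Hermite polynomials,
$D^\nu\phi(x)=H_{\nu_1}(x_1)\cdots H_{\nu_k}(x_k)\phi(x)$ for $|\nu|=4$.
In particular, for $k=1$,
\begin{equation}\label{G1}
G((-\infty,x])=\Phi((-\infty,x])-\frac{\beta_4-3}{8n}(x^3-3x)\phi(x).
\end{equation}
The following theorem is due to Bobkov \cite{Bob} for $k=1$ and to Ayvazyan
\cite{Ay} for arbitrary $k$. Our contribution is the proof.

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\R^k$ with
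$\E X=0$, $\mathrm{Cov}(X)=I$ and $\beta_5<\infty$. Suppose that $\E X^\nu=0$
for every multi-index $\nu$ with $|\nu|=3$. Then
\begin{equation}\label{bound}
\E_\theta\sup_{B\in\mathfrak B}|F_\theta(B)-G(B)|\le C(k)\frac{\beta_5}{n^{3/2}},
\end{equation}
where $C(k)$ depends on $k$ only.
\end{theorem}

In the arXiv version of \cite{Ay} the density is printed as
$\phi-\frac3nL\phi$. That sign is a misprint, since it disagrees with
Bobkov's formula (\ref{G1}), which is quoted there. By Theorem \ref{main}, it
would leave an error of order $1/n$ unless all $\kappa_\nu$ vanish.

The proof in \cite{Ay} follows the method of Bhattacharya and Ranga Rao
\cite{BR}, in which an $L^1$ norm is estimated through $k+1$ derivatives of a
Fourier transform. Only five moments are available, so the summands are
truncated. One must then track the resulting changes of means, covariances,
cumulants and Edgeworth polynomials, expand the differentiated characteristic
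function to an order that grows with $k$, and treat several ranges of
frequencies.

We avoid all these steps. The Fourier transform is used only to show that, after
smoothing at the scale $\beta_5/n^{3/2}$, a typical weighted sum has a density
whose first eight derivatives are bounded in $L^1$. An interpolation inequality
reduces this to a first moment and a bound on the modulus of the characteristic
function. The expansion itself then comes from Taylor's formula and one
telescoping sum.

Several of the ideas are borrowed. The replacement method is Lindeberg's
\cite{Lin}. Bally, Caramellino and Poly \cite{BCP} used it to obtain Edgeworth
expansions in total variation under a regularity condition on the summands;
here the regularity comes from the weights. Lemma \ref{smooth} is a classical
smoothing inequality (cf.\ \cite{BR}). Lemma \ref{interp} is a weighted
inequality of Landau--Kolmogorov type; see \cite{BC} for related uses of
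interpolation in probability. Estimate (\ref{one}) is the Gaussian form of
\cite[Lemma 3.5]{KS}. Klartag and Sodin also point out that comparison with
Gaussian weights can replace the Brascamp--Lieb type inequality on the sphere
which they use. The concentration of $\sum\theta_j^4$ near $3/n$ enters as in
\cite{Bob}. Everything we need is proved below.

\section{Notation and auxiliary results}

{\it Notation.} The assumptions of Theorem \ref{main} are in force throughout,
and $C$ stands for positive constants depending only on $k$. Put
$\varepsilon=\beta_5/n^{3/2}$. Since $\beta_2=k$, H\"older's inequality gives
\begin{equation}\label{mom}
1\le\beta_4\le\beta_5,\qquad
\frac{\beta_4}{n}\le\frac{k^{1/3}\beta_5^{2/3}}{n}=k^{1/3}\varepsilon^{2/3}.
\end{equation}
Let $\|\cdot\|_1$ be the norm of $L^1(\R^k)$, and let
$N_r(f)=\sum_{|\nu|\le r}\|D^\nu f\|_1$. As $|\kappa_\nu|\le4\beta_4$, we have
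\begin{equation}\label{L}
N_r(Lf)\le C\beta_4N_{r+4}(f).
\end{equation}
Thus the left-hand side of (\ref{bound}) is at most $1+C\varepsilon^{2/3}$,
which proves the theorem when $\varepsilon\ge1/3$. {\it From now on we assume
that $\varepsilon<1/3$.} In particular, $n\ge3$.

For a smooth function $f$ with integrable derivatives, Taylor's formula with
integral remainder gives
\begin{equation}\label{taylor}
\Big\|f(\cdot-y)-\sum_{|\nu|<r}\frac{(-y)^\nu}{\nu!}D^\nu f\Big\|_1
\le\|y\|^rN_r(f),\qquad y\in\R^k,\ r\ge1.
\end{equation}
We write $\hat f(t)=\int e^{i\langle t,x\rangle}f(x)\,dx$. Fix a $C^\infty$
probability density $K$ supported in the cube $Q=[-1,1]^k$. Fix also a Schwartz
function $\psi$ such that $0\le\hat\psi\le1$, with $\hat\psi=1$ on the unit
ball. For $h>0$ put $K_h(x)=h^{-k}K(x/h)$, and define $\psi_h$ and $\phi_h$ in
the same way.

Finally, $w_1,\dots,w_n$ are independent normal variables with mean $0$ and
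variance $1/n$, independent of everything else. The expectation over
$w=(w_1,\dots,w_n)$ is denoted by $\E_w$, while $\E$ is taken with $w$ fixed.

\begin{lemma}\label{smooth}
For every probability measure $F$ on $\R^k$ and every $\delta>0$,
$$
\sup_{B\in\mathfrak B}|F(B)-G(B)|\le\|F*K_\delta-g*K_\delta\|_1+C\delta .
$$
\end{lemma}

\begin{proof}
The sets $B^+=B+\delta Q$ and $B^-=\{x:x+\delta Q\subset B\}$ are convex, and
the density $p=F*K_\delta$ satisfies $\int_{B^-}p\le F(B)\le\int_{B^+}p$. Hence
$$
|F(B)-G(B)|\le\|p-g*K_\delta\|_1+\|g*K_\delta-g\|_1+\int_{B^+\setminus B^-}|g|.
$$
By (\ref{mom}), $N_1(g)\le C$ and $|g(x)|\le Ce^{-\|x\|^2/4}$. So the second
term is at most $C\delta$, by (\ref{taylor}) with $r=1$.

For the third term, write $\delta Q$ as the sum of the coordinate segments
$J_i=[-\delta e_i,\delta e_i]$, $i=1,\dots,k$. Then $B^+$ is obtained from $B$
by the $k$ operations $A\mapsto A+J_i$, and $B^-$ by the $k$ operations
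$A\mapsto\{x:x+J_i\subset A\}$. Each operation preserves convexity. A line
parallel to $e_i$ meets a convex set in an interval, so on every such line the
operation adds or removes a set of length at most $2\delta$. By Fubini's
theorem, each of the $2k$ operations changes $\int_Ae^{-\|x\|^2/4}dx$ by at
most $C\delta$.
\end{proof}

The next lemma takes the place of truncation.

\begin{lemma}\label{interp}
Let $m=8+(k+1)(k+8)$. For every smooth probability density $p$ on $\R^k$,
$$
N_8(p)\le C\Big(1+\int\|x\|\,p(x)\,dx+M(p)\Big),\qquad
M(p)=\int\|t\|^m|\hat p(t)|\,dt .
$$
\end{lemma}

\begin{proof}
We may assume that $M(p)<\infty$. Let $|\nu|\le8$ and $0<h\le1$. By Fourier
inversion,
$$
|D^\nu p(x)-(p*D^\nu\psi_h)(x)|
\le\int_{\|t\|>1/h}\|t\|^8|\hat p(t)|\,dt\le h^{m-8}M(p).
$$
Since $\psi$ is a Schwartz function, $|D^\nu\psi_h|\le Ch^{-k-8}\omega$, where
$\omega(y)=(1+\|y\|)^{-k-2}$. These bounds hold for all $x$ and all
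$h\in(0,1]$, so at a given point $x$ we may take $h=(1+\|x\|)^{-1/(k+8)}$. This
gives
$$
|D^\nu p(x)|\le C(1+\|x\|)\,(p*\omega)(x)+(1+\|x\|)^{-k-1}M(p).
$$
Now integrate over $x$, using $1+\|x\|\le(1+\|x-y\|)(1+\|y\|)$ inside the
convolution.
\end{proof}

\begin{lemma}\label{reg}
Let $Y_1,\dots,Y_{n-1}$ be independent, each distributed either as $X$ or as
$Z$. For fixed $w$, let $p$ be the convolution of $K_\varepsilon$ with the law of
$\sum_{j<n}w_jY_j$. Then $\E_wN_8(p)^2\le C$.
\end{lemma}

\begin{proof}
We have $\E_w\int\|x\|^2p(x)\,dx\le k+k\varepsilon^2$. By Lemma \ref{interp},
it therefore suffices to show that $\E_wM(p)^2\le C$.

Let $\varphi_j$ be the characteristic function of $Y_j$, and let $Y_j'$ be an
independent copy of $Y_j$. For $t\ne0$ put
$$
V=\frac{\langle t,Y_j-Y_j'\rangle}{\|t\|},\qquad
\tau=\min\Big\{\frac{\|t\|^2}{n},\frac1{3\beta_4}\Big\}.
$$
Then $\E V^2=2$ and $\E V^4=2\E\langle t/\|t\|,Y_j\rangle^4+6\le12\beta_4$.
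We average the identity $|\varphi_j(w_jt)|^2=\E e^{iw_j\|t\|V}$ over $w_j$ and
use $e^{-x}\le1-x+x^2/2$ for $x\ge0$:
\begin{equation}\label{one}
\E_w|\varphi_j(w_jt)|^2=\E e^{-\|t\|^2V^2/(2n)}\le\E e^{-\tau V^2/2}
\le1-\tau+\tfrac32\beta_4\tau^2\le e^{-\tau/2}.
\end{equation}
The factors in $\hat p(t)=\hat K(\varepsilon t)\prod_{j<n}\varphi_j(w_jt)$ are
independent, and $n-1\ge n/2$. Hence
$$
\big(\E_w|\hat p(t)|^2\big)^{1/2}\le e^{-n\tau/8}|\hat K(\varepsilon t)|
\le e^{-\|t\|^2/8}+e^{-n/(24\beta_4)}|\hat K(\varepsilon t)|.
$$
Since $\hat K$ is a Schwartz function, Minkowski's inequality yields
$$
\big(\E_wM(p)^2\big)^{1/2}\le C+C\varepsilon^{-m-k}e^{-n/(24\beta_4)}.
$$
This is at most $C$, because $n/\beta_4\ge k^{-1/3}\varepsilon^{-2/3}$ by
(\ref{mom}).
\end{proof}

\section{Proof of the main theorem}

\begin{proof}
We first expand the smoothed sum with weights $w$, and then pass to the sphere
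by a dilation.

For fixed $w$, consider the convolution operators
$$
T_jf(x)=\E f(x-w_jX),\qquad U_jf(x)=\E f(x-w_jZ).
$$
They commute with one another and with $L$. The moments of $X$ and $Z$ agree up
to order three, and their fourth moments differ by $\kappa_\nu$. Therefore
(\ref{taylor}) with $r=5,4,1$ gives, respectively,
\begin{equation}\label{three}
\begin{aligned}
\|(T_j-U_j-w_j^4L)f\|_1&\le C\beta_5|w_j|^5N_5(f),\\
\|(T_j-U_j)f\|_1&\le C\beta_4w_j^4N_4(f),\\
\|(1-U_j)f\|_1&\le C|w_j|N_1(f).
\end{aligned}
\end{equation}

We exchange the summands one at a time, letting each Gaussian summand carry its
share of the correction. Put $s_j=\sum_{i>j}w_i^4$ and
\begin{align*}
q_j&=T_1\cdots T_j\,U_{j+1}\cdots U_n(1+s_jL)K_\varepsilon,&&0\le j\le n,\\
p_j&=T_1\cdots T_{j-1}\,U_{j+1}\cdots U_nK_\varepsilon,&&1\le j\le n.
\end{align*}
Then $q_j=T_j(1+s_jL)p_j$ and $q_{j-1}=U_j(1+s_jL+w_j^4L)p_j$, so that
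$$
q_j-q_{j-1}=(T_j-U_j-w_j^4L)p_j+s_j(T_j-U_j)Lp_j+w_j^4(1-U_j)Lp_j .
$$
By (\ref{three}), (\ref{L}) and $\beta_4\le\beta_5$,
$$
\|q_j-q_{j-1}\|_1\le C\big(\beta_5|w_j|^5+\beta_4^2s_jw_j^4\big)N_8(p_j).
$$
Lemma \ref{reg} applies to $p_j$ after relabelling the weights. Moreover,
$\E_ww_j^{10}\le Cn^{-5}$ and $\E_w(s_jw_j^4)^2\le Cn^{-6}$. Applying the
Cauchy--Schwarz inequality, summing over $j$ and using (\ref{mom}), we obtain
\begin{equation}\label{tel}
\E_w\|q_n-q_0\|_1\le C\Big(\frac{\beta_5}{n^{3/2}}+\frac{\beta_4^2}{n^2}\Big)
\le C(\varepsilon+\varepsilon^{4/3})\le C\varepsilon .
\end{equation}

Now let $R=\|w\|$ and $\theta=w/R$. The vector $\theta$ is uniform on $S^{n-1}$
and independent of $R$. Put $l(\theta)=\sum_j\theta_j^4=s_0/R^4$ and
$\delta=\varepsilon/R$. The function $q_n$ is the convolution of
$K_\varepsilon$ with the law of $R\sum_j\theta_jX_j$, and
$q_0=(\phi_R+s_0L\phi_R)*K_\varepsilon$. Since $L$ is homogeneous of order four,
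$$
R^kq_n(R\,\cdot)=F_\theta*K_\delta,\qquad
R^kq_0(R\,\cdot)=\big(\phi+l(\theta)L\phi\big)*K_\delta .
$$
This dilation preserves the $L^1$ norm. So Lemma \ref{smooth} and (\ref{L})
give\footnote{The left-hand side of (\ref{fin}) is measurable in $\theta$,
because the supremum may be restricted to polytopes with rational vertices.
Indeed, by inner regularity it suffices to take compact convex sets, and each of
these is a decreasing intersection of such polytopes.}
\begin{equation}\label{fin}
\sup_{B\in\mathfrak B}|F_\theta(B)-G(B)|
\le\|q_n-q_0\|_1+C\beta_4\Big|l(\theta)-\frac3n\Big|+\frac{C\varepsilon}{R}.
\end{equation}

It remains to average the last two terms. The variable $nR^2$ has the $\chi^2$
distribution with $n\ge3$ degrees of freedom, so $\E_wR^{-2}=n/(n-2)\le3$ and
$\E_wR^4=1+2/n$. In particular, $\E_wR^{-1}\le\sqrt3$. The sum $s_0$ has mean
$3/n$ and variance $96/n^3$, and $\E_w(s_0\mid\theta)=(1+2/n)\,l(\theta)$.
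By Jensen's inequality,
$$
\E_\theta\Big|l(\theta)-\frac3n\Big|
\le\E_w\Big|s_0-\frac3n\Big|+\frac2n\,\E_\theta l(\theta)
\le\frac{\sqrt{96}}{n^{3/2}}+\frac6{n^2}\le\frac{16}{n^{3/2}}.
$$
Together with (\ref{tel}) and $\beta_4\le\beta_5$, this shows that each term on
the right of (\ref{fin}) has expectation at most $C\varepsilon$, which proves
(\ref{bound}).
\end{proof}

\begin{thebibliography}{9}

\bibitem{Saz}
V.\,V.~Sazonov, On the multi-dimensional central limit theorem,
{\it Sankhy\=a Ser.~A} {\bf 30} (1968), 181--204.

\bibitem{KS}
B.~Klartag, S.~Sodin, Variations on the Berry--Esseen theorem,
{\it Theory Probab. Appl.} {\bf 56}:3 (2012), 403--419; arXiv:1002.3970
(the lemma number refers to the arXiv version).

\bibitem{AU}
S.\,A.~Ayvazyan, V.\,V.~Ulyanov, A multivariate CLT for ``typical'' weighted
sums with rate of convergence of order $O(1/n)$, arXiv:2112.05815.

\bibitem{Bob}
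S.\,G.~Bobkov, Edgeworth corrections in randomized central limit theorems, in
{\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math.
{\bf 2256}, Springer, 2020, 71--97.

\bibitem{Ay}
S.\,A.~Ayvazyan, On short Edgeworth expansions for weighted sums of random
vectors, {\it Teor. Veroyatnost. i Primenen.} {\bf 69}:4 (2024), 639--652;
arXiv:2312.14696.

\bibitem{BR}
R.\,N.~Bhattacharya, R.~Ranga Rao, {\it Normal Approximation and Asymptotic
Expansions}, Wiley, New York, 1976.

\bibitem{Lin}
J.\,W.~Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung, {\it Math. Z.} {\bf 15} (1922), 211--225.

\bibitem{BCP}
V.~Bally, L.~Caramellino, G.~Poly, Convergence in distribution norms in the CLT
for non identical distributed random variables,
{\it Electron. J. Probab.} {\bf 23} (2018); arXiv:1606.01629.

\bibitem{BC}
V.~Bally, L.~Caramellino, Convergence and regularity of probability laws by
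using an interpolation method, {\it Ann. Probab.} {\bf 45} (2017);
arXiv:1409.3118.

\end{thebibliography}

\end{document}
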